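# TPC: Trace-Preserving Compression for Adaptive Optimization with Near-Optimal Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce TPC (Trace-Preserving Compression), an adaptive optimizer whose state is roughly as large as a description of the gradient pattern it exploits. Given an arbitrary finite family $\mathcal H$ of preconditioners, TPC stores $\log|\mathcal H|$ bits, up to polylogarithmic factors. Its regret over $T$ steps is within $O(\sqrt{\log T})$ of the guarantee of the best member of $\mathcal H$ in hindsight. This factor becomes a constant if the state is enlarged by $T^{\delta}$, for any fixed $\delta>0$. The family needs no algebraic structure and may consist of diagonal or dense matrices. We also prove a converse on the cube. Every deterministic rule that turns gradients into updates using $S$ bits of state is matched, up to a constant and on all patterns at once, by a list of $2^{\tilde O(S)}$ fixed preconditioners. Together, these results determine the memory needed for every class of coordinatewise gradient patterns, up to polylogarithmic factors in memory and regret.

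## 1 Introduction

Adaptive optimizers such as AdaGrad (Duchi, Hazan, and Singer 2011; McMahan and Streeter 2010) and Adam (Kingma and Ba 2015) learn a separate step size for each weight. They are most useful when gradient magnitudes are uneven, and they record this unevenness in a second-moment tensor as large as the model.

Memory-efficient optimizers store that tensor in a smaller format. Adafactor (Shazeer and Stern 2018) uses a rank-one matrix, and SM3 (Anil et al. 2019) uses a cover of the coordinates. SMMF (Park and Lee 2024) aims to serve every tensor shape and gradient pattern. It reshapes $N$ entries into a nearly square matrix and keeps rank-one factors, which take about $2\sqrt N$ numbers. This line of work leaves three questions open: 1) which patterns can be exploited with a given amount of memory, 2) whether learning a preconditioner online takes much more memory than storing it, and 3) whether some other use of the state, such as compressed momentum, can do better.

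In this paper, we answer these questions for regret in online convex optimization. **Up to polylogarithmic factors, the state a deterministic optimizer needs is the number of bits required to name an adequate fixed preconditioner.** The precise statement is Corollary 5.1.1. In particular, any polynomial format with $p$ real parameters can be learned online with $\tilde O(p)$ bits (Corollary 4.1.1).

The optimizer, TPC, follows the decompress, update, compress cycle of SMMF. It operates on the square root of the second moment and does not try to approximate that matrix. Its compression preserves the trace and barely increases a convex measure of excess over each candidate preconditioner. These two properties suffice for a regret bound, and they can be met with a very short code.

We then show that no other design saves substantially more memory. The lower bound allows arbitrary computation and arbitrary updates to all coordinates. To our knowledge, neither direction was previously known for general families of preconditioners or patterns.

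## 2 Related Work

**Factored and sketched optimizers.** Regret bounds are known for SM3, extreme tensoring (Chen et al. 2019), and Sketchy (Feinberg et al. 2023). Each analysis is tied to one format. The bound for SMMF involves its own compressed moments and assumes conditions on their trajectory. Golovin et al. (2013) shorten per-coordinate counters by randomization, but keep one counter per weight.

**Structured preconditioners.** Gupta, Koren, and Singer (2017) select the best preconditioner so far from a given set. Xie et al. (2025), the closest work to our upper bound, show that this competes with the best member in hindsight when the set is the positive cone of a matrix algebra. They also show that the monotonicity behind their proof fails for Kronecker products. Their results include one-sided Shampoo, also analyzed by An et al. (2025). We use the $\ell_\infty$ and operator-norm geometries of these works, and allow any subset of the corresponding cones.

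**Limits of small state.** Hu, Shah, and Huang (2026) bound the local, single-step error of reproducing an adaptive update from a continuous low-dimensional encoding. Memory lower bounds are also known for expert advice (Srinivas et al. 2022; Peng and Rubinstein 2023) and for convex optimization (Marsden et al. 2022; Menart, Nikolov, and Shamir 2026). The latter two lines of work charge for all storage. Here the weights are free, and only the optimizer state is counted.

**Borrowed tools.** Encoding an object by the tests on which a learner errs is an idea of Aaronson (2005), Trevisan, Tulsiani, and Vadhan (2009), and Hardt and Rothblum (2010). We apply it to convex tests through matrix multiplicative weights (Tsuda, Rätsch, and Warmuth 2005; Arora and Kale 2007). Our merging schedule is that of Bentley and Saxe (1980). Our tests are smoothed nuclear norms, which Jiang et al. (2026) use for a different purpose.

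## 3 TPC (Trace-Preserving Compression)

Let $\mathcal W\subset\mathbb R^{n\times m}$ be compact and convex, with diameter at most $D$ in operator norm. At step $t\le T$, the optimizer holds $W_t\in\mathcal W$ and receives a subgradient $G_t$ of a convex loss $f_t$. We assume the nuclear norm bound $\|G_t\|_*\le\Gamma$, and take $n,T,\Gamma\ge2$. For a positive definite $n\times n$ matrix $P$, define

$$
\|Z\|_P^2=\operatorname{tr}(Z^\top PZ),\qquad V=\sum_{t=1}^T G_tG_t^\top,\qquad \Phi_P(V)=\sqrt{\operatorname{tr}P\cdot\operatorname{tr}(P^{-1}V)} .
$$

The standard regret guarantee of gradient descent with the fixed preconditioner $P$ and the best learning rate is $D\,\Phi_P(V)$. The infimum of $\Phi_P(V)$ over all $P$ is $\operatorname{tr}V^{1/2}$.

The **diagonal case** covers per-coordinate learning rates for a tensor of any shape. Place its $N$ entries on the diagonal of an $N\times N$ matrix and use diagonal preconditioners. Then $D$ bounds the $\ell_\infty$ diameter, $\Gamma$ bounds the $\ell_1$ norm of the gradient, and

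$$
\Phi_P(v)=\Big(\sum_iP_i\Big)^{1/2}\Big(\sum_i v_i/P_i\Big)^{1/2}\ \ge\ \sum_i\sqrt{v_i},\qquad v_i=\sum_tg_{t,i}^2 .
$$

In this case, every matrix computed below is diagonal.

**Algorithm 1: TPC.** The inputs are a finite family $\mathcal H$ of positive definite matrices and an integer depth $L\ge1$. Set

$$
K=\lfloor T^{1/L}\rfloor+1,\qquad \epsilon=\frac1{4L},\qquad \eta=D\sqrt{\frac{L+1}2},\qquad H_0=I/n .
$$

Let $b(t)=t-K^j$, where $K^j$ is the largest power of $K$ dividing $t$. For $t=1,\dots,T$:

1. Decompress the stored codes to obtain $H_{t-1}$ and $H_{b(t)}$.
2. Set $A_t=(H_{t-1}^2+G_tG_t^\top)^{1/2}+\xi_tI/n$, where $\xi_t\in[0,1/T)$ makes $\operatorname{tr}A_t$ a multiple of $1/T$.
3. Set $W_{t+1}=\arg\min_{W\in\mathcal W}\ \eta\langle G_t,W\rangle+\frac12\|W-W_t\|_{A_t}^2$.
4. Compress $X=A_t-H_{b(t)}$ over the base $B=H_{b(t)}$ by Algorithm 2. This gives a matrix $X_t'$ and its code. Define $H_t=H_{b(t)}+X'_t$.
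5. Keep only the codes of steps $t,\ b(t),\ b(b(t)),\dots$

### 3.1 Excess Tests

For $P\succ0$ and symmetric $H$, let

$$
\psi_P(H)=\operatorname{tr}(P^2+H^2)^{1/2}=\big\|[\,P\ \ H\,]\big\|_* .
$$

This function is differentiable, convex, and 1-Lipschitz in the nuclear norm. Hence $\|\nabla\psi_P\|_{\rm op}\le1$. It also satisfies $\psi_P(H)\ge\operatorname{tr}H$.

Adding mass to $H$ changes $\psi_P$ little where $H$ is well below $P$, and at nearly full rate where $H$ is well above $P$. The right scale of $P$ is unknown in advance, so we use the set of tests

$$
\mathcal T=\{\lambda P/\operatorname{tr}P:\ P\in\mathcal H,\ \lambda\in\{1,2,4,\dots\},\ \lambda\le T\Gamma\}.
$$

### 3.2 Decompression and Compression

**Algorithm 2: Compression.** The inputs are $B,X\succeq0$. Set $\mu=\operatorname{tr}X$ and $\rho_1=I/n$. For $r=1,2,\dots$:

1. Look for $P_r\in\mathcal T$ with $\psi_{P_r}(B+\mu\rho_r)>\psi_{P_r}(B+X)+\epsilon\mu$.
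2. If there is none, return $X'=\mu\rho_r$, with the code consisting of $\mu$ and the indices of $P_1,\dots,P_{r-1}$.
3. Otherwise, set $E_r=\nabla\psi_{P_r}(B+\mu\rho_r)$ and $\rho_{r+1}\propto\exp\big(-\frac\epsilon2\sum_{j\le r}E_j\big)$, normalized to trace one.

**Decompression.** Step 3 does not involve $X$. Replaying it therefore recovers $X'$ from $B$ and the code. Starting at $H_0$ and replaying the stored codes in chronological order recovers each base in turn.

**Theorem 3.1.** *Algorithm 2 records at most $4\epsilon^{-2}\ln n$ tests. Its output satisfies $X'\succeq0$, $\operatorname{tr}X'=\operatorname{tr}X$, and*

$$
\psi_P(B+X')\le\psi_P(B+X)+\epsilon\operatorname{tr}X\qquad\text{for all }P\in\mathcal T .
$$

(Proof in Appendix A.)

### 3.3 Memory and Time Complexity of TPC

The error in Theorem 3.1 is proportional to the trace being compressed. The schedule $b(t)$ compresses each unit of trace at most $L$ times.

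**Theorem 3.2.** *Algorithm 1 is well defined. It satisfies $\sum_t\operatorname{tr}X'_t\le L\operatorname{tr}H_T$ and $\operatorname{tr}H_T\le T\Gamma+2$. It keeps at most $LT^{1/L}$ codes, and its state has*

$$
O\Big(LT^{1/L}\Big[L^2\log n\,\big(\log|\mathcal H|+\log\log(T\Gamma)\big)+\log(T\Gamma)\Big]\Big)\ \text{ bits}.
$$

(Proof in Appendix B.)

As in Park and Lee (2024), we count what persists between steps and exclude temporary variables. Temporary computations are exact, and $\mathcal H$ is part of the program. Each step makes $O(L^2\log n)$ searches through $\mathcal T$. Theorem 4.2 removes these searches for log-linear families.

## 4 Regret Bound Analysis

Write $R(T)=\sum_tf_t(W_t)-\min_{U\in\mathcal W}\sum_tf_t(U)$. The following bounds hold for every sequence of losses, including adaptively chosen ones.

**Theorem 4.1.** *For every finite family $\mathcal H$ and every $L\ge1$, TPC satisfies*

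$$
R(T)\le D\sqrt{2L+2}\,\Big(2\min_{P\in\mathcal H}\Phi_P(V)+5\Big).
$$

The proof is in Appendix C. The size of $\mathcal H$ does not enter the regret. Taking $L=\lceil\log_2T\rceil$ gives a factor $O(\sqrt{\log T})$ with polylogarithmic memory overhead. Taking $L$ constant gives a constant factor with overhead $\tilde O(T^{1/L})$.

**Corollary 4.1.1.** *Let $P(z)$, $z\in\mathbb R^p$, be a symmetric matrix whose entries are polynomials of degree at most $\Delta\ge1$. TPC can be run with $p\cdot\operatorname{polylog}(n\Delta T\Gamma)$ bits so that*

$$
R(T)=O\big(D\sqrt{\log T}\big)\Big(1+\inf_{z:\,P(z)\succ0}\Phi_{P(z)}(V)\Big).
$$

*To compete with $J$ such formats at once, it suffices to replace $p$ by $p+\log J$.*

In the diagonal case, this covers low-rank, Tucker, and tensor-train formats. It can include every reshaping that fits the parameter budget, so the shape need not be chosen in advance. In the matrix case, it covers banded, Kronecker, and diagonal-plus-low-rank preconditioners.

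For a large class of diagonal families, compression reduces to a convex program. Let $F\in\mathbb R^{p\times N}$ have the all-ones vector in its row space, and consider the preconditioners $\exp(F^\top z)$, with the exponential taken entrywise. An example is a product of row and column scalings from several different reshapings.

**Theorem 4.2.** *Run diagonal TPC with $H_0=\delta I$ for some $\delta>0$ and with $\xi_t=0$. Replace Algorithm 2 by the code $FX\in\mathbb R^p$ and the output*

$$
X'=\arg\min\Big\{\sum_i(B_i+Y_i)\ln(B_i+Y_i):\ Y\ge0,\ FY=FX\Big\}.
$$

*Then the state has at most $pLT^{1/L}$ real numbers, and*

$$
R(T)\le D\sqrt{e(L+1)}\ \inf_z\Phi_{\exp(F^\top z)}(V+\delta^2I).
$$

(Proof in Appendix D.)

## 5 Memory Lower Bound Analysis

We now work on the cube $[-1,1]^N$ with linear losses and $w_1=0$.

An **$S$-bit optimizer**, for $S\ge1$, consists of an initial state in $\{0,1\}^S$ and an arbitrary deterministic map

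$$
(\text{step } t,\ \text{state } s,\ \text{gradient } g_t)\ \longmapsto\ (\text{next state},\ \text{update } d\in\mathbb R^N).
$$

The weights evolve as $w_{t+1}=\operatorname{clip}(w_t+d)$, where clip is coordinatewise projection onto the cube. The state may hold momenta, sketches, or anything else. Diagonal TPC has this form, with $d=-\eta g_t/A_t$.

Fix $Q=4^q$ for an integer $q\ge1$, and a horizon $T\ge NQ^2$. A **pattern** is a vector $v\in[1,Q]^N$. Let $R(v)$ be the optimizer's worst-case regret over sequences with $\sum_tg_{t,i}^2\le v_i$ for all $i$.

**Theorem 5.1.** *For every $S$-bit optimizer, there is a family $\mathcal H$ of diagonal preconditioners with*

$$
\log|\mathcal H|=O\big(S\log N\log^2Q+\log T\log Q\big)
$$

*such that $\min_{P\in\mathcal H}\Phi_P(v)\le53\,R(v)$ for every pattern $v$.*

The proof is in Appendix E. To combine the two directions, fix any class $\mathcal V$ of patterns and any regret target $r:\mathcal V\to(0,\infty)$.

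- Let $\mathrm{Mem}(r)$ be the least $S$ for which some $S$-bit optimizer has $R(v)\le r(v)$ on $\mathcal V$.
- Let $\mathrm{Desc}(r)$ be the least $\log_2|\mathcal H|$ over diagonal families with $\min_{P\in\mathcal H}\Phi_P(v)\le r(v)$ on $\mathcal V$.

The second quantity is a static covering number and makes no reference to an algorithm.

**Corollary 5.1.1 (memory equals description length).** *For every $\mathcal V$, $r$, and $L\ge1$,*

$$
\mathrm{Desc}(53\,r)\le O(\log^3T)\cdot\mathrm{Mem}(r),
$$

$$
\mathrm{Mem}\big(14\sqrt{2L+2}\;r\big)\le O\big(L^3T^{1/L}\log T\big)\cdot\big(\mathrm{Desc}(r)+\log\log T\big).
$$

Memory lower bounds thus reduce to counting. The following example concerns square-matricization.

**Corollary 5.1.2.** *Arrange the $N=nm$ weights in $n$ rows, and let $Q\ge n^2$. If an $S$-bit optimizer has $R(v)\le\alpha\sum_i\sqrt{v_i}$ on all patterns that are constant within each row, then $S=\Omega\big(n/(\alpha^2\log^3T)\big)$.*

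A square reshaping leaves $O(\sqrt{nm})$ words for the second moment. On a tall matrix, every optimizer restricted to that many $O(\log T)$-bit words loses a factor $(n/m)^{1/4}/\operatorname{polylog}T$ against AdaGrad's guarantee. Both corollaries are proved in Appendix F.

## 6 Limitations and Discussions

**Running Time.** For a general family, Algorithm 2 searches exhaustively, which takes time exponential in $\log|\mathcal H|$. Theorem 4.1 establishes what memory permits. Theorem 4.2 needs only convex programs, but applies only to log-linear families.

**The Remaining Gap.** We obtain either a constant regret factor or a polylogarithmic memory overhead. Whether both can hold for every family remains open.

**Scope of the Lower Bound.** Theorem 5.1 concerns deterministic optimizers, the cube, and horizons $T\ge NQ^2$. It does not let the update rule read the weights, whose low-order digits could otherwise serve as uncounted storage. We prove no converse for randomized optimizers or for the operator-norm geometry.

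**Nonconvex Training.** Our results concern convex regret. We report no experiments and make no claim about the value of momentum under other criteria.

## 7 Conclusion

TPC competes with any family of preconditioners while storing little more than the index of one member. Conversely, every deterministic optimizer with small state yields a short list of fixed preconditioners with comparable guarantees on the cube. In this setting, a gradient pattern can be exploited with little memory exactly when an adequate preconditioner for it has a short description.

## Appendix A: Proof of Theorem 3.1

If $\mu=0$, the algorithm stops immediately. Otherwise, suppose it has recorded $r\ge1$ tests. For each $j\le r$, convexity and the violated inequality give

$$
\langle E_j,\rho_j-X/\mu\rangle>\epsilon. \tag{1}
$$

Let $\beta=\epsilon/2$ and $Z_j=\operatorname{tr}\exp(-\beta\sum_{i\le j}E_i)$, so that $Z_0=n$. We use the Golden–Thompson inequality, $\operatorname{tr}e^{Y+Y'}\le\operatorname{tr}(e^Ye^{Y'})$ for symmetric $Y,Y'$. Together with $e^{-\beta E_j}\preceq I-\beta E_j+\beta^2I$, it gives

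$$
\ln Z_j\le\ln Z_{j-1}-\beta\langle E_j,\rho_j\rangle+\beta^2 .
$$

On the other hand,

$$
\ln Z_r\ge\lambda_{\max}\Big(-\beta\sum_{j\le r}E_j\Big)\ge-\beta\sum_{j\le r}\langle E_j,X/\mu\rangle .
$$

Summing the first inequality and using (1) yields $r\beta\epsilon<\ln n+r\beta^2$. Hence $r<4\epsilon^{-2}\ln n$. The claims about $X'$ follow from the stopping rule. ∎

## Appendix B: Proof of Theorem 3.2

Since $K^L>T$, each $t\le T$ has at most $L$ digits in base $K$. The map $b$ subtracts one from the lowest nonzero digit. The chain $t,b(t),b(b(t)),\dots,0$ therefore has at most $L(K-1)\le LT^{1/L}$ positive members.

Suppose $b(t)=t-K^j$. The lowest $j$ digits of $t-1$ all equal $K-1$, and clearing them gives $b(t)$. Thus $b(t)$ lies on the chain of $t-1$, and every required code is available. It also follows that $H_{t-1}\succeq H_{b(t)}\succeq H_0$. The square root is operator monotone, so $A_t\succeq H_{t-1}$. Hence the input $X$ to Algorithm 2 is positive semidefinite.

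Compression preserves the trace, so $\operatorname{tr}H_t=\operatorname{tr}A_t$. Put $a_t=\operatorname{tr}H_t-\operatorname{tr}H_{t-1}\ge0$. Then

$$
\operatorname{tr}X'_t=\sum_{b(t)<s\le t}a_s .
$$

Intervals $(b(t),t]$ of equal length are disjoint, and at most $L$ lengths occur. Therefore $\sum_t\operatorname{tr}X'_t\le L\operatorname{tr}H_T$.

Finally,

$$
\operatorname{tr}(H_{t-1}^2+G_tG_t^\top)^{1/2}=\|[\,H_{t-1}\ \ G_t\,]\|_*\le\operatorname{tr}H_{t-1}+\Gamma,
$$

which gives $\operatorname{tr}H_T\le T\Gamma+2$. Each stored $\mu$ is a multiple of $1/T$ in this range, so it takes $O(\log(T\Gamma))$ bits. By Theorem 3.1, each code also holds at most $64L^2\ln n$ indices into $\mathcal T$. ∎

## Appendix C: Proof of Theorem 4.1 and Corollary 4.1.1

**Proof of Theorem 4.1.** Let $M=\operatorname{tr}H_T$ and $\Phi=\min_{P\in\mathcal H}\Phi_P(V)$. By Lemma C.1 below, it suffices to show that $M\le2\Phi+5$. If $\Phi>T\Gamma$, this follows from Theorem 3.2.

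Otherwise, let $\lambda$ be the largest power of two not exceeding $\max(1,\Phi)$. Let $P\in\mathcal T$ be the best member of $\mathcal H$, scaled to trace $\lambda$. Then $\operatorname{tr}(P^{-1}V)=\Phi^2/\lambda$.

Put $Y=P^2+H_{t-1}^2$. Concavity of $\operatorname{tr}(\cdot)^{1/2}$ and the relation $Y^{1/2}\succeq P$ give

$$
\operatorname{tr}(Y+G_tG_t^\top)^{1/2}-\operatorname{tr}Y^{1/2}\le\tfrac12\operatorname{tr}(Y^{-1/2}G_tG_t^\top)\le\tfrac12\operatorname{tr}(P^{-1}G_tG_t^\top).
$$

Rounding the trace increases $\psi_P$ by at most $1/T$. Compression increases it by at most $\epsilon\operatorname{tr}X_t'$. Hence

$$
\psi_P(H_t)\le\psi_P(H_{t-1})+\tfrac12\operatorname{tr}(P^{-1}G_tG_t^\top)+\tfrac1T+\epsilon\operatorname{tr}X'_t .
$$

Sum over $t$, using $\psi_P(H_0)\le\lambda+1$ and Theorem 3.2:

$$
M\le\psi_P(H_T)\le2+\lambda+\frac{\Phi^2}{2\lambda}+\frac M4 .
$$

Our choice of $\lambda$ gives $\lambda+\Phi^2/(2\lambda)\le\frac32\max(1,\Phi)$. Thus $M\le\frac83+2\max(1,\Phi)\le2\Phi+5$. ∎

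**Lemma C.1.** *Run Algorithm 1 with any $H_0\succ0$, any $\xi_t\ge0$, and any compression satisfying $X'\succeq0$ and $\operatorname{tr}X'=\operatorname{tr}X$. Then $R(T)\le D\sqrt{2L+2}\,M$, where $M=\operatorname{tr}H_T$.*

*Proof.* The bound $\sum_t\operatorname{tr}X_t'\le LM$ in Appendix B used only these properties. Fix $U\in\mathcal W$. Convexity, the optimality condition for $W_{t+1}$, and Young's inequality give the usual mirror descent estimate

$$
f_t(W_t)-f_t(U)\le\frac{\|W_t-U\|_{A_t}^2-\|W_{t+1}-U\|_{A_t}^2}{2\eta}+\frac\eta2\operatorname{tr}(A_t^{-1}G_tG_t^\top). \tag{2}
$$

For $t\ge2$, we have $H_{t-1}\preceq A_{t-1}+X'_{t-1}$, and so

$$
A_t-A_{t-1}\preceq(A_t-H_{t-1})+X'_{t-1}.
$$

Both terms on the right are positive semidefinite. Also, $\|W_t-U\|_Y^2\le D^2\operatorname{tr}Y$ whenever $Y\succeq0$. Summing by parts, the numerators in (2) total at most

$$
D^2\Big(\operatorname{tr}A_1+\sum_{t\ge2}\operatorname{tr}(A_t-H_{t-1})+LM\Big)=D^2(L+1)M .
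$$

For the last term in (2), write $H=H_{t-1}$ and $C=(H^2+G_tG_t^\top)^{1/2}\preceq A_t$. Since $\operatorname{tr}\big((C-H)C^{-1}(C-H)\big)\ge0$,

$$
\operatorname{tr}(A_t^{-1}G_tG_t^\top)\le\operatorname{tr}\big(C^{-1}(C^2-H^2)\big)\le2\operatorname{tr}(C-H)\le2(\operatorname{tr}H_t-\operatorname{tr}H_{t-1}).
$$

Therefore $R(T)\le D^2(L+1)M/(2\eta)+\eta M=D\sqrt{2L+2}\,M$. ∎

**Proof of Corollary 4.1.1.** For $P(z)\succ0$, round every entry of $P(z)/\operatorname{tr}P(z)$ down to a multiple of $n^{-2}$, and add $I/n$. Call the result $\hat P(z)$. It is diagonal whenever $P(z)$ is.

The rounding error has operator norm at most $1/n$. Hence $\hat P(z)\succeq P(z)/\operatorname{tr}P(z)$ and $\operatorname{tr}\hat P(z)\le2$. It follows that $\Phi_{\hat P(z)}\le\sqrt2\,\Phi_{P(z)}$.

The matrix $\hat P(z)$ is determined by the signs of the $O(n^4)$ polynomials

$$
P_{ab}(z)-jn^{-2}\operatorname{tr}P(z),\qquad j\in\mathbb Z,\ |j|\le n^2 .
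$$

For $k\ge p\ge2$, any $k$ real polynomials of degree at most $\Delta$ in $p$ variables have at most $(50\Delta k/p)^p$ sign patterns (Matoušek 2002, Theorem 6.2.1). We may repeat polynomials or add a dummy variable to meet these conditions. Thus $\mathcal H=\{\hat P(z)\}$ has $\log|\mathcal H|=O(p\log(n\Delta))$. For several formats, take the union of their families. Now apply Theorems 3.2 and 4.1 with $L=\lceil\log_2T\rceil$. ∎

## Appendix D: Proof of Theorem 4.2

The constraint $FY=FX$ fixes $\sum_iY_i$, so the feasible set is compact and the trace is preserved. By strict convexity, $B$ and $FX$ determine $X'$ uniquely. The number of codes is bounded as in Appendix B.

Fix $P=\exp(F^\top z)$ and rescale it so that $\sum_iP_i=M/e^2$, where $M=\operatorname{tr}H_T$. Rescaling preserves both $\Phi_P$ and membership in the family. Define

$$
\kappa(H)=\sum_iH_i\Big(\ln\frac{H_i}{P_i}-1\Big)=\sum_i\int_0^{H_i}\ln\frac y{P_i}\,dy .
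$$

Since $\ln x\le x/e$,

$$
\kappa(H_0)\le\sum_i\frac{\delta^2}{2eP_i},\qquad \kappa(A_t)-\kappa(H_{t-1})\le\sum_i\frac{g_{t,i}^2}{2eP_i}.
$$

Compression does not increase $\sum_iH_i\ln H_i$, because $Y=X$ is feasible. It preserves $\sum_iH_i(1+\ln P_i)$, because $1+\ln P$ lies in the row space of $F$. Thus $\kappa(H_t)\le\kappa(A_t)$.

By the log-sum inequality, $\kappa(H_T)\ge M(\ln e^2-1)=M$. Combining these bounds,

$$
M\le\frac1{2e}\sum_i\frac{v_i+\delta^2}{P_i}=\frac{e}{2M}\,\Phi_P(V+\delta^2I)^2 .
$$

So $M\le\sqrt{e/2}\,\Phi_P(V+\delta^2I)$, and Lemma C.1 completes the proof. ∎

## Appendix E: Proof of Theorem 5.1

Fix a pattern $v$ and write $R=R(v)$. Playing $g_1=(\sqrt{v_i})_i$ and then zero gradients shows that

$$
\sum_i\sqrt{v_i}\le R. \tag{3}
$$

For $\theta\in\{1,2,4,\dots,2^q\}^N$, put $\Psi(\theta)=\sum_i(\theta_i+v_i/\theta_i)$. Start from the all-ones vector, for which $\Psi\le2^{q+1}R$ by (3). Given $\theta$, take the set $Z$ from Lemma E.1 below and define

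$$
\theta'_i=\begin{cases}\min(2\theta_i,\,2^q),&i\in Z,\\ \max(\theta_i/2,\,1),&i\notin Z.\end{cases}
$$

Because $1\le\sqrt{v_i}\le2^q$,

$$
\theta_i'+\frac{v_i}{\theta'_i}\le\frac12\Big(\theta_i+\frac{v_i}{\theta_i}\Big)+\sqrt{v_i}+\frac32\begin{cases}\theta_i,&i\in Z,\\ v_i/\theta_i,&i\notin Z.\end{cases}
$$

Lemma E.1 and (3) now give $\Psi(\theta')\le\Psi(\theta)/2+52R$. After $q+1$ rounds, $\Psi(\theta)\le105R$. Hence $\Phi_\theta(v)\le\Psi(\theta)/2\le53R$.

The final $\theta$ is determined by the $q+1$ triples supplied by Lemma E.1. Each triple has at most $T\,2^S(N+1)^{100S(q+1)}$ possible values. Let $\mathcal H$ be the set of final vectors as $v$ ranges over all patterns. It has the stated size. ∎

**Lemma E.1.** *For every pattern $v$ and every $\theta\in\{1,2,4,\dots,2^q\}^N$, there is a set $Z\subseteq[N]$ with*

$$
\sum_{i\in Z}\theta_i+\sum_{i\notin Z}\frac{v_i}{\theta_i}\le34\,R(v).
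$$

*This set is determined by the optimizer, $\theta$, and a triple $(t,s,E)$, where $t\le T$, $s$ is a state, and $E\subseteq[N]$ has at most $100S(q+1)$ elements.*

*Proof.* We construct an adversary that punishes large steps on heavy coordinates and small steps on light ones. The state at which it can do neither will identify $Z$.

**Blocks.** Let $k=100S$ and $\gamma=2^{-q-2}$. A *block* is a set $I$ of $k$ coordinates on which $\theta$ takes a common value $\theta_I$. For $\sigma\in\{\pm1\}^I$, let $d(\sigma)$ be the update produced at $(t,s)$ by the gradient $\gamma\sigma$ supported on $I$. Call $I$ *fast* at $(t,s)$ if some $\sigma$ satisfies

$$
\sum_{i\in I}\min(|d_i(\sigma)|,2)>k\gamma/\theta_I , \tag{4}
$$

and *slow* otherwise. This classification does not depend on $v$.

Call coordinate $i$ *heavy* if $v_i\ge\theta_i^2$, and *light* otherwise.

**The adversary.** Draw $u$ uniformly from $\{\pm1\}^N$. The gradients will depend on $u$, but their supports and all optimizer states will not. Write $\bar w_t=\mathbb E_u w_t$.

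A heavy coordinate is *spent* once it has taken part in $\lfloor v_i/(2\gamma^2)\rfloor$ moves. A light coordinate is spent after $\theta_i/(4\gamma)$ moves, which is an integer. While possible, make one of the following moves, selected by a fixed rule.

*Move 1, on a fast block $I$ of unspent heavy coordinates.* Let $\sigma$ satisfy (4), and let $\bar w'$ be the mean weight vector that would result from playing $\gamma\sigma$. The update $d=d(\sigma)$ is nonrandom. If $d_i\ge0$, then

$$
\bar w'_i-\bar w_{t,i}=\mathbb E\min(d_i,1-w_{t,i})\ge\min(d_i,2)\,\frac{1-\bar w_{t,i}}2 .
$$

The case $d_i<0$ is symmetric. In both cases, $\frac12\min(|d_i|,2)\le|\bar w_i'|+2|\bar w_{t,i}|$.

Let $a=\sum_{i\in I}|\bar w_{t,i}|$ and $a'=\sum_{i\in I}|\bar w'_i|$. By (4), $a'+2a\ge k\gamma/(2\theta_I)$, and therefore

$$
\max(a,\ a'-a)\ge\frac{k\gamma}{8\theta_I}.
$$

If $a$ attains the maximum, play $\gamma\operatorname{sign}(\bar w_t)$ on $I$, with $\operatorname{sign}(0)=1$. Otherwise, play $\gamma\sigma$ and then $\gamma\operatorname{sign}(\bar w')$ on $I$. Either way, the gradients are nonrandom, and the optimizer's expected loss is at least $k\gamma^2/(8\theta_I)$.

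*Move 2, on a slow block $I$ of unspent light coordinates.* By the pigeonhole principle, there is a set $\Sigma\subseteq\{\pm1\}^I$ of at least $2^{k-S}$ sign vectors that all lead to the same next state. Play $\gamma\sigma$, where $\sigma\in\Sigma$ is nearest to $u_I$ in Hamming distance and ties are broken by a fixed order. The next state is nonrandom, and the gradient depends on $u$ only through $u_I$.

Let $\nu$ be the expected distance from $u_I$ to $\Sigma$. Changing one sign changes this distance by at most one. The bounded differences inequality (McDiarmid 1989) gives $2^{-S}\le\Pr[u_I\in\Sigma]\le e^{-2\nu^2/k}$. Hence

$$
\nu\le\sqrt{kS\ln2/2}\le k/16. \tag{5}
$$

**Budgets.** A heavy coordinate receives squared gradients totaling at most $v_i$. A light coordinate receives at most $\theta_i\gamma/4\le1\le v_i$. Each step uses $k\gamma^2$ out of a total budget of at most $NQ$, so there are at most $16NQ^2/k<T$ steps.

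The construction therefore stops at a nonrandom pair $(t,s)$ with $t\le T$. Pad the sequence with zero gradients. For every $u$, the regret is at most $R$. We bound it below using the comparator that equals $0$ on heavy coordinates and $-u_j$ on light ones.

**Regret from Move 1.** Each participation of coordinate $i$ accounts for expected regret at least $\gamma^2/(8\theta_i)$. A spent heavy coordinate has at least $v_i/(4\gamma^2)$ participations, so it accounts for at least $v_i/(32\theta_i)$.

**Regret from Move 2.** Suppose this move is made $J$ times. For a light coordinate $j$, let $c_j$ be the sum of $\mathbb E\min(|d_j|,2)$ over the moves containing $j$. All these blocks were slow when played, so

$$
\sum_j\theta_jc_j\le Jk\gamma. \tag{6}
$$

Compare the run on $u$ with the run in which $u_j$ is flipped. At steps whose block does not contain $j$, the two runs have the same state and gradient, and hence the same update. Clipping is nonexpansive, so the gap between their $j$-th weights does not grow at those steps. At the remaining steps, each run moves that weight by at most its own value of $\min(|d_j|,2)$.

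The expected gap is therefore always at most $2c_j$. Pairing the two runs gives

$$
\mathbb E[u_jw_{\tau,j}]\ge-c_j\qquad\text{at every step }\tau. \tag{7}
$$

The regret on coordinate $j\in I$ in one move is

$$
\gamma\sigma_j(w_{\tau,j}+u_j)\ge\gamma\big(1+u_jw_{\tau,j}-4\cdot\mathbf 1[\sigma_j\ne u_j]\big).
$$

Coordinate $j$ participates at most $\theta_j/(4\gamma)$ times. By (5), (6), and (7), the total expected regret from Move 2 is at least

$$
\gamma\Big(Jk-\sum_j\frac{\theta_jc_j}{4\gamma}-\frac{Jk}4\Big)\ge\frac{\gamma Jk}2 .
$$

This is $\gamma/2$ per participation, so a spent light coordinate accounts for $\theta_j/8$. Combining the two moves,

$$
\sum_{i\ \text{spent heavy}}\frac{v_i}{\theta_i}+\sum_{j\ \text{spent light}}\theta_j\le32R. \tag{8}
$$

**Recovering $Z$.** Let $U_h$ and $U_\ell$ be the sets of unspent heavy and unspent light coordinates. Since no move is available at $(t,s)$, the set $U_h$ contains no fast block and $U_\ell$ contains no slow block.

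Among all sets containing no slow block, let $C$ maximize $\sum_{i\in C}\theta_i$, with ties broken lexicographically. This set depends only on the optimizer, $\theta$, and $(t,s)$. Define

$$
E=C\cap U_h,\qquad Z=([N]\setminus C)\cup E .
$$

The set $E$ contains neither a slow block nor a fast block. It therefore has fewer than $k$ elements for each of the $q+1$ values of $\theta$, as required.

Since $U_\ell$ was a candidate for $C$, and $\theta_i\le\sqrt{v_i}$ on heavy coordinates,

$$
\sum_{i\in Z}\theta_i\le\sum_{i\notin U_\ell}\theta_i+\sum_{i\in E}\theta_i\le2\sum_{i\ \text{heavy}}\sqrt{v_i}+\sum_{j\ \text{spent light}}\theta_j .
$$

Since $U_h\subseteq Z$, and $v_j/\theta_j\le\sqrt{v_j}$ on light coordinates,

$$
\sum_{i\notin Z}\frac{v_i}{\theta_i}\le\sum_{j\ \text{light}}\sqrt{v_j}+\sum_{i\ \text{spent heavy}}\frac{v_i}{\theta_i}.
$$

Adding these bounds and applying (3) and (8) gives $34R$. ∎

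## Appendix F: Proof of Corollaries 5.1.1 and 5.1.2

**Proof of Corollary 5.1.1.** The first inequality follows from Theorem 5.1, because $N,Q\le T$. For the second, run diagonal TPC on an optimal family with $D=2$ and $\Gamma=N\sqrt Q\le T$. The function $\Phi_P$ is monotone, and $\Phi_P(v)\ge1$ on patterns. Theorem 4.1 therefore gives $R(v)\le14\sqrt{2L+2}\,r(v)$, and Theorem 3.2 bounds the state. ∎

**Proof of Corollary 5.1.2.** Let $\beta=106\alpha$ and $k=\lfloor n/(32\beta^2)\rfloor$. The claim is trivial if $k=0$, so assume $k\ge1$ and set $c=n/k$. For a set $A$ of $k$ rows, let $v^A$ equal $c^2$ on those rows and $1$ elsewhere. Then $\sum_i\sqrt{v_i^A}\le2nm$. The family from Theorem 5.1 thus contains a member $P$ with $\Phi_P(v^A)\le\beta nm$.

Scale $P$ to trace $nm$, and let $\bar P_a$ be its average on row $a$. Then $\sum_a\bar P_a=n$, and Jensen's inequality gives $\sum_{a\in A}c^2/\bar P_a\le\beta^2n$. At least half the rows of $A$ therefore lie in the set

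$$
\{a:\bar P_a\ge c/(2\beta^2)\}.
$$

This set depends only on $P$ and has at most $2\beta^2k\le n/16$ elements. A uniformly random $A$ has at least half its rows in it with probability at most $2^k16^{-k/2}=2^{-k}$. Hence $\log_2|\mathcal H|\ge k$. Since $\log|\mathcal H|=O(S\log^3T)$, the claim follows. ∎
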